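# Hidden Feedback Graphs: The Minimax Regret of Every Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online learning with hidden feedback graphs, an adversary chooses the losses and a graph for each round, and the learner sees only the losses in the out-neighborhood of her action. Cohen, Hazan and Koren (2016) proved that a bound on the independence number is then of no help. We determine the value of every other restriction on the graphs that may appear. For any family of directed graphs on $K$ actions, with or without self-loops, and any horizon $T\ge K^6$, we find the minimax regret up to a factor $O(\log^2K)$. This yields the hidden-graph counterparts of observability, of the independence number and of the weak domination number. We then solve all hereditary classes of undirected graphs explicitly. Side observations are useless exactly when the class includes one of six simple families, and otherwise they save a power of $K$. Every rate $K^\theta\sqrt T$ with $0\le\theta\le1/2$ occurs.

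## 1 Introduction

In online learning, a learner picks one of $K$ actions on each of $T$ rounds and tries to lose little more than the best fixed action. How well she can do depends on what she observes. Mannor and Shamir (2011) proposed to describe the observations by a directed graph, in which an edge $u\to v$ means that playing $u$ reveals the loss of $v$.

When the graph is disclosed, the problem is well understood. With self-loops, the regret is roughly $\sqrt{\alpha T}$, where $\alpha$ is the independence number (Kocák et al., 2014; Alon et al., 2017). In general, Alon et al. (2015) showed that it is roughly $\sqrt{\alpha T}$, $\delta^{1/3}T^{2/3}$ or $T$, according to whether the graph is strongly observable, weakly observable or unobservable. Here $\delta$ is the weak domination number.

Cohen, Hazan and Koren (2016) observed that a learner is seldom told what her other actions would have revealed, and showed that the theory depends on her being told. If the graphs are hidden and chosen together with the losses, the regret can be $\Omega(\sqrt{KT})$ with bounded independence numbers, and $\Omega(T)$ with strongly observable graphs.

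Their question was how concealment affects the regret, and whether anything better than the bandit rate remains possible. Their lower bounds settle it for two assumptions on the graphs, but other assumptions behave differently. If each graph consists of two disjoint cliques, the learner sees her whole clique and attains $\widetilde O(\sqrt T)$ regret. We will see that if the two cliques may share one vertex, the regret becomes $\Theta(\sqrt{KT})$. The independence number is two in both cases.

### 1.1 Our contributions

We let the learner know an arbitrary family $\mathcal G$ from which the hidden graphs are taken.

First, we determine the minimax regret for every $\mathcal G$. It is given by a one-round estimation problem on the worst subset of actions. The upper and lower bounds differ by $O(\log^2K)$ as soon as $T\ge K^6$. Their constants are absolute, although $\mathcal G$ may contain $2^{K^2}$ graphs.

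Second, we obtain the analogue of the classification of Alon et al. (2015). Observability becomes a linear condition on the family, and two quadratic parameters replace $\alpha$ and $\delta$. One consequence explains both impossibility results of Cohen et al.: if the family is closed under adding edges, then only the edges common to all its members are useful in the long run.

Third, we evaluate the regret for every hereditary class of undirected graphs. There are six obstructions to improving on $\sqrt{KT}$. In their absence, the regret is either $\widetilde\Theta(\sqrt T)$ or is given by an extremal problem on missing edges. For example, if the learner knows only that any two disjoint triples of actions are joined by an edge, the minimax regret is $\widetilde\Theta(K^{1/6}\sqrt T)$.

### 1.2 Additional related work

Earlier positive results for hidden graphs rest on stochastic assumptions. These include losses that are i.i.d. and independent of the graphs (Cohen et al., 2016), independent random edges (Kocák et al., 2016; Esposito et al., 2022), and realizable models of losses and graphs (Zhang et al., 2024).

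For one known graph with self-loops, Kocák and Carpentier (2023) determined the regret up to logarithmic factors, including at short horizons where our bounds do not match. Our maximum over subsets, with cheap plays inside the subset and costly plays outside it, follows theirs.

With binary losses our problem is a finite partial monitoring game. The exponents $1/2$, $2/3$ and $1$ of $T$ are therefore expected (Bartók et al., 2014; Lattimore and Szepesvári, 2019). That classification, like the one of Lattimore (2022), leaves game-dependent factors undetermined, and so does not separate $\sqrt T$ from $\sqrt{KT}$. Foster et al. (2022) bound adversarial regret through the decision-estimation coefficient. Their lower bound uses a localized coefficient, observed rewards and a tail condition on the algorithm. Chen and Rakhlin (2025) give related bounds under growth assumptions. We need none of these conditions.

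Optimizing an estimator together with a sampling distribution, and dualizing to obtain an information quantity, comes from exploration by optimisation (Lattimore and Szepesvári, 2020; Lattimore and György, 2021). Our regularizer combines the Tsallis entropy used by Zimmert and Lattimore (2019) with a stabilizing logarithmic barrier (Bubeck et al., 2018). Sampling through level sets is the idea of slice sampling (Neal, 2003). The constant weights of Section 5.3 are familiar from distributed averaging (Xiao and Boyd, 2004).

## 2 Setup and Main Results

Let $V=\{1,\dots,K\}$ with $K\ge2$. Let $\mathcal G$ be a nonempty family of directed graphs on $V$, in which self-loops are optional. Write $N_G(u)$ for the out-neighborhood of $u$ in $G$.

The environment fixes $G_1,\dots,G_T\in\mathcal G$ and $\ell_1,\dots,\ell_T\in[0,1]^V$ in advance. The learner knows $\mathcal G$ and $T$. On round $t$ she plays a random action $v_t$ and receives only $\{(v,\ell_t(v)):v\in N_{G_t}(v_t)\}$. The minimax regret is
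$$
R_T(\mathcal G)=\inf_{\text{learner}}\ \sup_{(G_t,\ell_t)_t}\ \max_{v\in V}\ \mathbb E\sum_{t=1}^T\big(\ell_t(v_t)-\ell_t(v)\big).
$$
We often use the rescaled losses $x_t=2\ell_t-1$. The letters $c,C$ denote positive absolute constants. The notation $\widetilde\Theta$ hides powers of $\log K$ only. We set $0/0=0$ and $a/0=\infty$ for $a>0$.

Let $\Omega=\mathcal G\times\{-1,1\}$. When the graph is $G$ and action $v$ has rescaled loss $x$, playing $u$ gives the *view*
$$
\sigma_{uv}(G,x)=\big(N_G(u),\ x\,\mathbf 1\{v\in N_G(u)\}\big).
$$

Let $S\subseteq V$ have size $n\ge2$. A *design* for $S$ consists of a vector $y\in[0,\infty)^V$ and functions $f_{uv}:\Omega\to\mathbb R$ for $u\in V$, $v\in S$. Each $f_{uv}$ must depend only on the view $\sigma_{uv}$, and we require
$$
g_v(G,x):=x-\sum_{u\in V}f_{uv}(G,x)\ \ge\ 0\qquad\text{on }\Omega .
$$
Put $r=\frac1n\mathbf 1_S+y$. A design describes a learner who plays uniformly on $S$, adds exploration $y$, and uses $f_{uv}/r(u)$ as an optimistic estimate for $v$. With $x$ a uniform sign, let
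$$
\operatorname{bias}(G)=\frac1n\sum_{v\in S}\mathbb E_x\,g_v(G,x),\qquad
\operatorname{var}(G)=\frac1n\sum_{v\in S}\sum_{u\in V}\frac{\mathbb E_x f_{uv}(G,x)^2}{r(u)} .
$$
The *cost* of the design is
$$
T\|y\|_1+T\max_{G\in\mathcal G}\operatorname{bias}(G)+\sqrt{T\max_{G\in\mathcal G}\operatorname{var}(G)} .
$$
Let $\Phi_T(S)$ be the infimum of the cost, and let $\Phi_T(\mathcal G)=\max_{|S|\ge2}\Phi_T(S)$. We check in Section 6.4 that
$$
\Phi_T(S)\ge\sqrt T/3. \tag{1}
$$

### 2.1 Main results

**Theorem 1.** *For every family $\mathcal G$ and every $T\ge1$,*
$$
\frac{c\,\Phi_T(\mathcal G)}{\log K}\ \le\ R_T(\mathcal G)\ \le\ C\big(\Phi_T(\mathcal G)+K^3\big)\log K .
$$
*In particular, $R_T(\mathcal G)=\widetilde\Theta(\Phi_T(\mathcal G))$ for all $T\ge K^6$.*

For long horizons the answer simplifies. Let $\mathcal W_{uv}$ be the space of functions $\mathcal G\to\mathbb R$ that depend only on $N_G(u)$ and vanish when $v\notin N_G(u)$. We call its elements *weights*.

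A set $A$ *covers* $v$ if the constant function $1$ lies in $\sum_{u\in A}\mathcal W_{uv}$. The family is *observable* if $V$ covers every action. It is *strongly observable* if $\{u,v\}$ covers $v$ for all $u\ne v$. Define
$$
\alpha(\mathcal G)=\max_{|S|\ge2}\inf_{w}\max_{G}\sum_{u,v\in S}w_{uv}(G)^2,\qquad
\delta(\mathcal G)=\max_{|S|\ge2}\inf_{w,q}\max_G\frac1{|S|}\sum_{v\in S}\sum_{u\notin S}\frac{w_{uv}(G)^2}{q(u)} .
$$
For $\alpha$, the weights must satisfy $\sum_{u\in S}w_{uv}=1$ for every $v\in S$. For $\delta$, they must satisfy $\sum_{u\in V}w_{uv}=1$, and $q$ is a positive probability vector on $V$.

**Theorem 2.** *Let $T$ be large enough in terms of $\mathcal G$.*

1. *If $\mathcal G$ is strongly observable, then $R_T(\mathcal G)=\widetilde\Theta(\sqrt{\alpha(\mathcal G)T})$.*
2. *If $\mathcal G$ is observable but not strongly observable, then $0<\delta(\mathcal G)<\infty$ and $R_T(\mathcal G)=\widetilde\Theta(\delta(\mathcal G)^{1/3}T^{2/3})$.*
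3. *If $\mathcal G$ is not observable, then $R_T(\mathcal G)\ge c_{\mathcal G}T$ for some $c_{\mathcal G}>0$.*

*The implied constants in the first two cases are absolute.*

Many assumptions only promise that the graph has enough edges. The next result covers all of them.

**Theorem 3.** *Suppose that $\mathcal G$ is closed under adding directed edges, including self-loops. Let $G_0$ consist of the edges common to all its members. For $T\ge K^6$,*
$$
\frac{c}{\log^2K}\min\Big\{R_T(\{G_0\}),\ \frac T{K^2}\Big\}\le R_T(\mathcal G)\le R_T(\{G_0\}).
$$

We turn to undirected graphs with all self-loops. A class $\mathcal H$ of such graphs is *hereditary* if it is closed under isomorphism and induced subgraphs. Let $\mathcal H_K$ be its members on $V$, which we assume exist for every $K$. Define
$$
\beta_K=1+\max_{G\in\mathcal H_K}\ \max_{|S|\ge2}\ \sum_{v\in S}\Big(\frac{|S\setminus N_G(v)|}{|S|}\Big)^2 .
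$$
Let $P(a_1,\dots,a_k)$ consist of disjoint cliques of sizes $a_1,\dots,a_k$, with consecutive cliques completely joined and no other edges. Thus $P(a,0,b)$ is a pair of disjoint cliques. In the following six families, $a$ and $b$ range over all positive integers.

| Family | Members | Description |
|---|---|---|
| $\mathcal B_1$ | self-loops only | bandit feedback |
| $\mathcal B_2$ | $P(a,1,b)$ | two cliques sharing a vertex |
| $\mathcal B_3$ | $P(a,1,1,b)$ | two cliques joined by one edge |
| $\mathcal B_4$ | $P(a,1,1,0,b)$ | a clique with a pendant vertex, beside another clique |
| $\mathcal B_5$ | $P(1,a,1,0,b)$ | a clique missing an edge, beside another clique |
| $\mathcal B_6$ | $P(1,a,b)$ and $P(a,0,b)$ | cliques missing a star, and pairs of cliques |

**Theorem 4.** *Let $\mathcal H$ be hereditary, let $K$ be sufficiently large, and let $T\ge K^{18}$. The following hold with constants that may depend on $\mathcal H$.*

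1. *If $\mathcal H$ includes some $\mathcal B_i$, then $R_T(\mathcal H_K)=\Theta(\sqrt{KT})$.*
2. *If $\mathcal H$ includes no $\mathcal B_i$ but contains every $P(a,0,b)$, then $R_T(\mathcal H_K)=\widetilde\Theta(\sqrt T)$.*
3. *Otherwise $R_T(\mathcal H_K)=\widetilde\Theta(\sqrt{\beta_KT})$, and $\beta_K=O(K^{1-\varepsilon})$ for some $\varepsilon=\varepsilon(\mathcal H)>0$.*

*The upper bounds already hold for $T\ge K^2$.*

**Corollary 5.** *In the same range of $K$ and $T$, every $\theta\in[0,1/2]$ has a hereditary class with regret $\widetilde\Theta(K^\theta\sqrt T)$. The class of graphs in which any two disjoint triples are joined by an edge has $\theta=1/6$.*

### 2.2 Discussion of the results

For a single graph, our notions of observability are those of Alon et al. (2015). If this graph is undirected with self-loops, then $\alpha(\{G\})=\max_S\sum_{v\in S}1/|N_G(v)\cap S|$. By the Caro–Wei inequality, this is its independence number.

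For a family, the weights must add up to one on every graph, although each is computed from a single neighborhood. Take the two-action example of Cohen et al., where $v$ is seen by $u$ alone, by itself alone, or by both. Then $\mathcal W_{uv}$ and $\mathcal W_{vv}$ are spanned by $(1,0,1)$ and $(0,1,1)$. Their sum misses $(1,1,1)$, so the family is unobservable.

Theorem 3 applies to both assumptions studied in that paper. Graphs with self-loops and bounded independence number have only their self-loops in common, even when the bound is one. Strongly observable graphs have no edge in common.

Our lower bound draws the pairs $(G_t,\ell_t)$ i.i.d. Hence, for every family and $T\ge K^6$, a stationary environment that correlates graphs with losses is nearly as strong as an arbitrary one.

We have not optimized the polynomial thresholds on $T$. We also make no claim of computational efficiency, since computing $\Phi_T$ includes computing independence numbers.

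## 3 Lower Bound for Arbitrary Families

In this section we prove the first inequality of Theorem 1, in a slightly stronger form.

**Theorem 6.** *For every $S$ with $|S|\ge2$ we have $R_T(\mathcal G)\ge c\,\Phi_T(S)/H$, where $H=1+\log K$. If $\mathcal G$ is invariant under all permutations of $S$, one may take $H=1$.*

The idea is that, when no cheap design exists, duality supplies a way to improve an action $v$ by perturbing the joint law of its loss and the graph. Typical actions in $S$ barely notice the perturbation. We make all other actions expensive.

Fix $S$, and set
$$
n=|S|,\qquad\phi=\Phi_T(S),\qquad\eta=\frac1{24\phi},\qquad D=\frac{\phi}{216\,T}.
$$
For a distribution $\mu$ on $\mathcal G$, let $\bar\mu$ be its product with a uniform sign. For a signed measure $\rho$ on $\Omega$, let
$$
I_{uv}(\rho)=\sum_\sigma\frac{\rho(\sigma_{uv}=\sigma)^2}{\bar\mu(\sigma_{uv}=\sigma)} .
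$$
The following lemma is proved in Section 6.1.

**Lemma 7.** *There are a distribution $\mu$ and signed measures $\rho_v\ge-2\bar\mu$ of total mass zero, for $v\in S$, such that $\epsilon_v=-\int x\,d\rho_v$ and $\bar\epsilon=\frac1n\sum_{v\in S}\epsilon_v$ satisfy*
$$
\bar\epsilon\ge D+\frac1{4\eta n^2}\sum_{u,v\in S}I_{uv}(\rho_v),\qquad
\sum_{v\in S}I_{uv}(\rho_v)\le4\eta n\quad\text{for all }u\in V. \tag{2}
$$
*In the invariant case, the $\epsilon_v$ can be taken equal.*

*Proof of Theorem 6.* There is a set $A\subseteq S$, of some size $k\ge1$, on which $\epsilon_v\ge n\bar\epsilon/(kH)$. Otherwise the $k$-th largest $\epsilon_v$ would be below this value for every $k$, and the sum of the $\epsilon_v$ would be below $n\bar\epsilon$. In the invariant case take $A=S$.

Put $\epsilon=D/(4H)$. For $v\in A$, let
$$
s_v=\frac{\epsilon}{\epsilon_v}\le\frac{kD}{4n\bar\epsilon}\le\frac k{4n},\qquad Q_v=\bar\mu+s_v\rho_v .
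$$
Then $Q_v\ge\bar\mu/2$ is a probability measure under which $x$ has mean $-\epsilon$. Since $-\log(1+z)\le-z+z^2$ for $z\ge-1/2$, the laws of $\sigma_{uv}$ satisfy
$$
D_{\rm KL}\big(\bar\mu\circ\sigma_{uv}^{-1}\,\big\|\,Q_v\circ\sigma_{uv}^{-1}\big)\le s_v^2I_{uv}(\rho_v). \tag{3}
$$
Let $\kappa_u=\frac1k\sum_{v\in A}s_v^2I_{uv}(\rho_v)$. By (2) and the bounds on $s_v$,
$$
\kappa_u\le\frac\eta4\quad(u\in V),\qquad
\sum_{u\in S}\kappa_u\le\frac1k\cdot\frac{k^2D^2}{16n^2\bar\epsilon^2}\cdot4\eta n^2\bar\epsilon\le\frac{k\eta D}4 .
$$
The set $U=\{u\in S:\kappa_u\le\eta D\}$ therefore omits at most $k/4$ elements of $S$. In particular, $|U|\ge2$.

Pick $b\in U$, outside $A$ if possible, and let $A'=(A\cap U)\setminus\{b\}$. If $b\notin A$, then $|A'|\ge3k/4$. Otherwise $U\subseteq A$ and $|A'|\ge|U|/2\ge3k/8$. In both cases $|A'|\ge k/3$.

We now define environments with i.i.d. rounds.

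- In environment $0$, the graph has law $\mu$. Actions outside $U$ have loss $1$, and $b$ has loss $1/2-\epsilon/4$. The remaining losses are fair bits, independent of each other and of the graph.
- In environment $v\in A'$, the pair $(G_t,x_t(v))$ has law $Q_v$. The other losses are as before and are independent of this pair. Action $v$ is now the best, with mean loss $1/2-\epsilon/2$.

Suppose that a learner has regret at most $\epsilon T/32$ in all these environments. Let $T_u$ count her plays of $u$. Then
$$
\mathbb E_0T_b\ge\frac{7T}8,\qquad\mathbb E_vT_b\le\frac T8,\qquad\mathbb E_0\sum_{u\notin U}T_u\le\frac{\epsilon T}{16}\le DT .
$$
By Pinsker's inequality, the laws of her history satisfy $D_{\rm KL}(\mathbb P_0\|\mathbb P_v)\ge9/8$ for every $v\in A'$.

On the other hand, given the view $\sigma_{uv}$, the rest of the feedback from playing $u$ has the same law in environments $0$ and $v$. The chain rule and (3) give
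$$
\frac1{|A'|}\sum_{v\in A'}D_{\rm KL}(\mathbb P_0\|\mathbb P_v)\le3\sum_{u\in V}\kappa_u\,\mathbb E_0T_u\le3\Big(\eta DT+\frac{\eta DT}4\Big)<1 .
$$
This is a contradiction. Hence $R_T(\mathcal G)\ge\epsilon T/32=\phi/(27648H)$. ∎

## 4 An Algorithm for Arbitrary Families

A design assumes nearly uniform play on a set, whereas a learner's distribution $p$ may be far from uniform. We therefore decompose $p$ into its level sets. The heaviest action needs separate treatment, because a singleton has no design. We estimate its loss through pairs.

Label the actions so that $p(1)\ge\dots\ge p(K)>0$, and put $p(K+1)=0$. A *test* $i$ has a set $S_i$, targets $A_i\subseteq S_i$ and a weight $\pi_i$. For each $j=2,\dots,K$ there are two tests:

- the *slice* $S_i=\{1,\dots,j\}$, with $A_i=\{2,\dots,j\}$ and $\pi_i=(p(j)-p(j+1))/2$;
- the *pair* $S_i=\{1,j\}$, with $A_i=\{1\}$ and $\pi_i=p(1)p(j)/2$.

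Direct summation shows that $p'=p-\sum_i\pi_i\mathbf 1_{S_i}$ is nonnegative. It also shows that $m(v)=\sum_{i:v\in A_i}\pi_i$ is given by
$$
m(1)=\tfrac12p(1)(1-p(1)),\qquad m(v)=\tfrac12p(v)\quad(v\ge2).
$$

Suppose that every set $S$ of size at least two has a design of cost at most $\phi\le T$, in which $|S|\,r(u)\ge\zeta>0$ whenever $r(u)>0$. Extend $f_{uv}$ and $g_v$ affinely to $x\in[-1,1]$. After playing $u$, the learner can evaluate $f_{uv}(G_t,x_t(v))$. Define
$$
\tau=\frac1{3\log K},\qquad\lambda=\frac{12\phi}{\sqrt{\zeta T}},\qquad
\psi(z)=-\frac{\phi\,z^{1-\tau}}{\tau(1-\tau)}-\lambda\log z .
$$
Let $D_\Psi$ be the Bregman divergence of $\Psi(p)=\sum_v\psi(p(v))$.

**Algorithm 1.** Let $p_1$ be uniform. On round $t$:

1. Form the tests for $p=p_t$. Select test $i$ with probability $\pi_i|S_i|$, and no test with the remaining probability $\|p'\|_1$.
2. If no test is selected, play from $p'/\|p'\|_1$ and set $\hat x_t=0$.
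3. If test $i$ is selected, take the design of $S_i$ and play $u\sim r/\|r\|_1$. Set $\hat x_t(v)=0$ outside $A_i$. For $v\in A_i$, set
$$
\hat x_t(v)=\frac{Y(v)}{m(v)},\qquad\text{where}\quad Y(v)=\frac{\|r\|_1\,f_{uv}(G_t,x_t(v))}{|S_i|\,r(u)} .
$$
4. Let $p_{t+1}$ minimize $\langle p,\hat x_t\rangle+D_\Psi(p,p_t)$ over the simplex.

**Theorem 8.** *The regret of Algorithm 1 is at most $C\phi\big(\log K+K\log T/\sqrt{\zeta T}\big)$.*

The proof uses two lemmas, established in Sections 6.2 and 6.3. Let $\mathbb E_t$ denote expectation given the history before round $t$.

**Lemma 9.** *We have $\mathbb E_t\hat x_t\le x_t$ coordinatewise, and $\langle p_t,x_t-\mathbb E_t\hat x_t\rangle\le8\phi/T$.*

**Lemma 10.** *We have $\mathbb E_t\big[\langle p_t-p_{t+1},\hat x_t\rangle-D_\Psi(p_{t+1},p_t)\big]\le24\phi/(\tau T)$.*

*Proof of Theorem 8.* Fix a comparator $v^\star$ and let $q=(1-1/T)e_{v^\star}+p_1/T$. Since $p_1$ is uniform and $\tau<1/2$,
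$$
D_\Psi(q,p_1)=\Psi(q)-\Psi(p_1)\le3\phi/\tau+\lambda K\log T .
$$
The optimality condition for $p_{t+1}$ gives
$$
\langle p_{t+1}-q,\hat x_t\rangle\le D_\Psi(q,p_t)-D_\Psi(q,p_{t+1})-D_\Psi(p_{t+1},p_t).
$$
Summing over $t$ and applying both lemmas, we obtain
$$
2\,\mathbb E\sum_t\langle p_t-q,\ell_t\rangle=\mathbb E\sum_t\langle p_t-q,x_t\rangle\le8\phi+\frac{27\phi}\tau+\lambda K\log T .
$$
Every design has $r/\|r\|_1\le\mathbf 1_S/|S|+y$ and $\|y\|_1\le\phi/T$. Hence $\mathbb E_t\ell_t(v_t)\le\langle p_t,\ell_t\rangle+\phi/T$. Finally, replacing $q$ by $v^\star$ costs at most $1\le3\phi$. ∎

*Proof of Theorem 1.* The lower bound is Theorem 6. For the upper bound, take designs of cost at most $2\Phi_T(\mathcal G)$. Put $M=\max\{K^3,\sqrt T\}$ and add $M/(KT)$ to every coordinate of every $y$. By (1), the costs are now at most $\phi=5\Phi_T(\mathcal G)+K^3$.

If $\phi>T$ there is nothing to prove. Otherwise Theorem 8 applies with $\zeta=M/(KT)$, and
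$$
\frac{K\log T}{\sqrt{\zeta T}}=\frac{K^{3/2}\log T}{\sqrt M}\le6\log K .
$$
This is immediate for $T\le K^6$. For larger $T$ it holds because $T^{-1/4}\log T$ decreases beyond $e^4$. ∎

## 5 Beyond the Independence Number

We now evaluate $\Phi_T$. Weights with $\sum_uw_{uv}=1$ give unbiased designs, through $f_{uv}(G,x)=w_{uv}(G)x$. The next lemma, proved in Section 6.4, goes in the other direction.

**Lemma 11.** *Let a design for $S$, with $|S|=n$, have cost at most $\phi$. Then $w_{uv}(G)=\frac12(f_{uv}(G,1)-f_{uv}(G,-1))$ belongs to $\mathcal W_{uv}$. For all $G\in\mathcal G$,*
$$
\frac1n\sum_{v\in S}\Big|1-\sum_{u\in V}w_{uv}(G)\Big|\le\frac\phi T,\qquad
\frac1n\sum_{v\in S}\sum_{u\in V}\frac{w_{uv}(G)^2}{r(u)}\le\frac{\phi^2}T, \tag{4}
$$
*and*
$$
\max_{v\in S}\Big|1-\sum_{u\in S}w_{uv}(G)\Big|\le\frac{K\phi+\sqrt{K\phi^3}}T,\qquad
\sum_{u,v\in S}w_{uv}(G)^2\le\Big(1+\frac{K\phi}T\Big)\frac{\phi^2}T. \tag{5}
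$$

### 5.1 Observable families

*Proof of Theorem 2.* By Theorem 1, it suffices to estimate $\Phi_T=\Phi_T(\mathcal G)$. Limits and $O(\cdot)$ refer to $T\to\infty$ with $\mathcal G$ fixed.

*Case 1.* Every set of size at least two covers its members, so $\alpha=\alpha(\mathcal G)$ is finite. Unbiased designs with $y=0$ give $\Phi_T\le\sqrt{\alpha T}$.

Conversely, take a set $S$ attaining $\alpha$ and designs for it of cost at most $\Phi_T+1$. By (5), the weights inside $S$ are bounded and their errors tend to zero. Their limit points are feasible for the definition of $\alpha$, so $\alpha\le\liminf\Phi_T^2/T$.

*Case 2.* Observability gives $\delta=\delta(\mathcal G)<\infty$. Some pair $S$ fails to cover a member $v$. The function $1$ is then at a uniform distance $d>0$ from $\sum_{u\in S}\mathcal W_{uv}$. Thus any feasible weights have $|\sum_{u\notin S}w_{uv}(G)|\ge d$ for some $G$. By Cauchy–Schwarz, $\delta\ge d^2$.

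For each $S$, fix $(w,q)$ of value at most $2\delta$ and let $y=\gamma q$. The variance is at most $2\delta/\gamma+O(1)$. Taking $\gamma=(\delta/T)^{1/3}$ gives $\Phi_T\le3\delta^{1/3}T^{2/3}$ for large $T$.

Conversely, take a design of cost at most $\phi=\Phi_T+1$ for a set attaining $\delta$. The error $1-\sum_uw_{uv}$ lies in $\sum_u\mathcal W_{uv}$ and is $O(T^{-1/3})$ by (4). A fixed linear right inverse of the summation map therefore removes it, changing each weight by $O(T^{-1/3})$. Choose a probability vector with $q(u)\ge Ty(u)/(2\phi)+1/(2K)$. Then (4) gives $\delta\le4\phi^3/T^2+o(1)$.

*Case 3.* For some $v$, the function $1$ is at a uniform distance $d>0$ from $\sum_{u\in V}\mathcal W_{uv}$. Applying (4) to a pair containing $v$ gives $\Phi_T\ge dT/2$. ∎

### 5.2 Families closed under adding edges

*Proof of Theorem 3.* For the upper bound, the learner discards all observations outside $G_0$.

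For the lower bound, consider a design for $S$ of cost $\phi\le T/(6K^2)$. Let $a_{uv}$ be its weights on the complete graph. If $(u\to v)\notin G_0$, then the complete graph without this edge belongs to $\mathcal G$. Removing the edge sets $w_{uv}$ to zero and leaves $w_{u'v}$ unchanged for $u'\ne u$. Hence $|a_{uv}|\le2K\phi/T$ by (4), and
$$
s_v:=\sum_{u:(u\to v)\in G_0}a_{uv}\ge1-\frac{3K^2\phi}T\ge\frac12 .
$$
Keep $y$, and use the weights $a_{uv}/s_v$ on the edges of $G_0$. This is an unbiased design for the family $\{G_0\}$, of cost at most $3\phi$. Therefore
$$
\Phi_T(\mathcal G)\ge\min\{\Phi_T(\{G_0\})/3,\ T/(6K^2)\}.
$$
Now apply Theorem 1 to both families. ∎

### 5.3 Hereditary classes

Given $G$ and a set $S$ of size $n$, write $d_v=|N_G(v)\cap S|$ and $\bar d_v=n-d_v$. Note that $d_v$ counts $v$ itself. We need the following structural fact, proved in Section 6.5.

**Lemma 12.** *For every $k$ there is $M\ge2$ such that the following hold whenever $G[S]$ has independence number at most $k$. Call $v\in S$ intermediate if $d_v>M$ and $\bar d_v>M$.*

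*(a) If $G[S]$ has no induced $P(k,0,k)$, then any two disjoint $M$-subsets of $S$ are joined by an edge.*

*(b) Suppose that $G[S]$ has no induced $P(1,k,k)$, $P(k,1,k)$, $P(k,1,1,k)$, $P(k,1,1,0,k)$ or $P(1,k,1,0,k)$. If $v$ is intermediate, then its component in $G[S]$ is a clique, and $G[S]$ has an induced $P(k,0,k)$.*

*(c) The sum of $(\bar d_v/n)^2$ over the vertices that are not intermediate is at most $Mk+M^2$.*

*Proof of Theorem 4.*

**Upper bounds.** In case 1, a bandit algorithm has regret $O(\sqrt{KT})$ (Audibert and Bubeck, 2009).

For the other cases, suppose that a function $h$ satisfies $h(d_u)=h(d_v)$ for all adjacent $u,v\in S$ in all $G\in\mathcal H_K$. For $u,v\in S$, set
$$
w_{uv}=h(d_u)\,\mathbf 1\{v\in N_G(u)\}\quad(u\ne v),\qquad w_{vv}=1-(d_v-1)h(d_v).
$$
These are weights, and $\sum_{u\in S}w_{uv}=1$. If $h(d_u)=1/d_u$, then $\sum_vw_{uv}^2=1/d_u$. If $h(d_u)=1/n$, then $w_{uu}=(\bar d_u+1)/n$ and $\sum_vw_{uv}^2\le2/n+2(\bar d_u/n)^2$.

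The choice $h\equiv1/n$ is always allowed, so $\alpha(\mathcal H_K)\le2\beta_K$.

In case 2, heredity shows that the hypotheses of Lemma 12(b) hold throughout $\mathcal H$ for some $k$. We may therefore take $h(d)=1/d$ for $M<d<n-M$, and $h(d)=1/n$ otherwise. Intermediate vertices form at most $k$ cliques, each contributing $1$. By Lemma 12(c), $\alpha(\mathcal H_K)=O(1)$.

Theorem 8 with $y=0$ and $\zeta=1$ now gives both upper bounds for $T\ge K^2$.

In case 3, Lemma 12(a) applies for some $k$. Every $M$-subset of $S$ has fewer than $M$ common non-neighbors in $S$. The counting argument of Kővári, Sós and Turán (1954) gives $\sum_v\binom{\bar d_v}M\le(M-1)\binom nM$. Hence $\sum_v(\bar d_v/n)^M=O(1)$, and Hölder's inequality yields
$$
\beta_K=O(K^{1-2/M}). \tag{6}
$$

**Reduction for the lower bounds.** Self-loops give $\Phi_T(S)\le\sqrt{KT}$. Apply (5) with $\phi=2\Phi_T(S)$. For large $K$ and $T\ge K^{18}$, we obtain weights satisfying
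$$
\Big|1-\sum_{u\in S}w_{uv}(G)\Big|\le\xi:=K^{-3},\qquad
Q:=\max_G\sum_{u,v\in S}w_{uv}(G)^2\le\frac{8\Phi_T(S)^2}T . \tag{7}
$$
Averaging over the permutations of $S$ preserves both bounds, so we assume that the weights are invariant under them. It remains to bound $Q$ from below.

**Lower bound in case 1.** Take $S=V$. If $\mathcal H\supseteq\mathcal B_1$, then $Q\ge K(1-\xi)^2$. For each of the other five families, $\mathcal H$ contains all pairs of disjoint cliques.

By invariance, $w_{uv}=h(d_u)$ for adjacent $u\ne v$, and $w_{vv}=s(d_v)$, for some functions $h$ and $s$. The graph $P(d,0,K-d)$ gives
$$
|s(d)+(d-1)h(d)-1|\le\xi . \tag{8}
$$
Comparing with (7), we find that in every graph of $\mathcal H_K$,
$$
\Big|\sum_{u\in N_G(v)\setminus\{v\}}\big(h(d_u)-h(d_v)\big)\Big|\le2\xi .
$$
Apply this to a vertex $v$ in the first block of a $K$-vertex member of $\mathcal B_i$, with $1\le a\le K-3$. For $\mathcal B_6$, use $P(1,a,b)$. In each case $d_v=a+1$.

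- For $\mathcal B_2$ and $\mathcal B_6$ we get $|h(K)-h(a+1)|\le2\xi$.
- For $\mathcal B_3$, $\mathcal B_4$ and $\mathcal B_5$ we get $|h(a+2)-h(a+1)|\le2\xi$.

With $d=\lfloor K/4\rfloor$, it follows that $|h(2d)-h(d)|\le4d\xi$. If both $|s(d)|$ and $|s(2d)|$ were at most $1/8$, then (8) would give $h(d)>0$ and
$$
\tfrac98+\xi\ge(2d-1)h(2d)\ge2(d-1)h(d)-8d^2\xi\ge\tfrac74-2\xi-8d^2\xi ,
$$
which is false. Some pair of cliques therefore has at least $d$ diagonal weights of magnitude above $1/8$, so $Q\ge d/64$. The invariant case of Theorem 6 gives $R_T=\Omega(\sqrt{KT})$.

**Lower bounds in cases 2 and 3.** Case 2 follows from (1) and Theorem 6. In case 3, suppose first that $\mathcal H$ omits some $P(1,a,b)$. It also omits some $P(k,0,k)$, so Lemma 12(b) applies for large $k$ and shows that there are no intermediate vertices. Then $\beta_K=O(1)$ by Lemma 12(c), and (1) again suffices.

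Suppose now that $\mathcal H$ contains every $P(1,a,b)$. Choose $G$ and $S$ attaining $\beta_K$. Let $\omega$ be the common off-diagonal weight on the complete graph. For distinct $u,v\in S$ and $L\subseteq V\setminus\{u,v\}$, let $e_{uv}(L)$ be the value of $w_{uv}-\omega$ when $u$ has neighborhood $V\setminus L$.

Deleting the edges between $u$ and $L$ from the complete graph leaves a member of $\mathcal H_K$. Comparing (7) on these two graphs gives
$$
\Big|e_{uv}(L)+\sum_{z\in L\cap S}e_{zv}(\{u\})\Big|\le2\xi .
$$
For $L=\{z\}\subseteq S$, the two terms are equal by invariance, so each has magnitude at most $\xi$. Hence $|e_{uv}(L)|\le K\xi$ for every $L$. In other words, in every graph of the class, the weight of every non-loop edge inside $S$ is within $K\xi$ of $\omega$.

Put $s_0=1-(n-1)\omega$. By (7), in every such graph,
$$
|w_{vv}-s_0-\omega\bar d_v|\le K^2\xi=1/K .
$$
Take Euclidean norms over $v\in S$. The complete graph gives $|s_0|\sqrt n\le\sqrt Q+1$. The graph $G$ then gives $|\omega|\,\|\bar d\|_2\le2\sqrt Q+2$. Since $\bar d_v/(n-1)=\omega\bar d_v+s_0\bar d_v/(n-1)$,
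$$
\sqrt{\beta_K-1}=\frac{\|\bar d\|_2}n\le|\omega|\,\|\bar d\|_2+|s_0|\sqrt n\le3\sqrt Q+3 .
$$
Together with (1) and (7), this shows $\Phi_T(S)\ge c\sqrt{\beta_KT}$. Theorem 6 completes the proof. ∎

## 6 Additional proofs

### 6.1 Proof of Lemma 7

Every design has one of its three cost terms at least $\phi/3$. Therefore every design satisfies
$$
\|y\|_1+\max_G\big(\operatorname{bias}(G)+\eta\operatorname{var}(G)\big)\ge\min\Big\{\frac\phi{3T},\frac{\eta\phi^2}{9T}\Big\}=D .
$$
Minimize the left side over $y>0$ and $f$, subject to $g_v\ge0$, writing the maximum in epigraph form. This is a finite-dimensional convex program. It is strictly feasible, since the $f_{uv}$ can be large negative constants.

Strong duality gives multipliers $\mu$ for the epigraph constraints, which sum to one. It also gives nonnegative measures $\nu_v/n$ for the constraints $g_v\ge0$. Put $\epsilon_v=-\int x\,d\nu_v$. For all $y>0$ and all functions $f_{uv}$ of the views,
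$$
\|y\|_1+\frac1n\sum_{v\in S}\Big[\epsilon_v+\sum_{u\in V}\Big(\int f_{uv}\,d(\nu_v-\bar\mu)+\frac\eta{r(u)}\int f_{uv}^2\,d\bar\mu\Big)\Big]\ge D .
$$
Minimizing separately over each value of each $f_{uv}$ yields
$$
\|y\|_1+\bar\epsilon-\frac1{4\eta n}\sum_{v\in S}\sum_{u\in V}r(u)\,I_{uv}(\nu_v-\bar\mu)\ge D .
$$
Letting $y\to0$ gives the first inequality in (2) for the measures $\nu_v-\bar\mu$. Letting one coordinate of $y$ tend to infinity gives the second.

It remains to normalize. Let $m_v=\nu_v(\Omega)$. By Cauchy–Schwarz, $I_{uv}(\nu_v-\bar\mu)\ge(m_v-1)^2$. By (1), $\eta\le1/8$. So if $m_v>2$, then
$$
\epsilon_v\le m_v\le2(m_v-1)^2\le\frac1{4\eta n}\sum_{u\in S}I_{uv}(\nu_v-\bar\mu),
$$
and replacing $\nu_v$ by $\bar\mu$ preserves both inequalities. We may thus assume that $m_v\le2$.

Set $\rho_v=\nu_v-m_v\bar\mu$. It has total mass zero, is at least $-2\bar\mu$, and has the same $\epsilon_v$. Moreover, $I_{uv}(\rho_v)=I_{uv}(\nu_v-\bar\mu)-(m_v-1)^2$, so (2) holds.

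Finally, $I_{uv}$ is jointly convex in $(\mu,\rho)$. In the invariant case, averaging over the permutations of $S$ preserves all the conditions and makes the $\epsilon_v$ equal. ∎

### 6.2 Proof of Lemma 9

Both $g_v$ and $f_{uv}^2$ are nonnegative and convex in $x$. On $[-1,1]$, each is at most the sum of its endpoint values. So for every test, with the functions evaluated at $(G_t,x_t(v))$,
$$
\sum_{v\in S_i}g^i_v\le\frac{2|S_i|\phi}T,\qquad\sum_{v\in S_i}\sum_{u\in V}\frac{(f^i_{uv})^2}{|S_i|\,r^i(u)}\le\frac{2\phi^2}T . \tag{9}
$$
Finite variance forces $f^i_{uv}=0$ whenever $r^i(u)=0$. Hence
$$
\mathbb E_t\hat x_t(v)=\sum_{i:v\in A_i}\frac{\pi_i}{m(v)}\sum_uf^i_{uv}=x_t(v)-\sum_{i:v\in A_i}\frac{\pi_i}{m(v)}\,g^i_v\le x_t(v).
$$
The actions $v\ge2$ contribute $2\sum_{\text{slices}}\pi_i\sum_{v\in A_i}g^i_v$ to $\langle p_t,x_t-\mathbb E_t\hat x_t\rangle$. This is at most $4\phi/T$, by (9) and $\sum_i\pi_i|S_i|\le1$. The bias of action $1$ is an average of numbers $g^i_1\le4\phi/T$, so it contributes at most $4\phi/T$ as well. ∎

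### 6.3 Proof of Lemma 10

Write $p=p_t$. Since $\|r\|_1\le2$, inequality (9) gives
$$
|Y(v)|\le\sqrt{\frac{8\phi^2}{\zeta T}}\le\frac\lambda4,\qquad
\mathbb E_t\Big[\sum_{v\in A_i}Y(v)^2\ \Big|\ \text{test }i\Big]\le\frac{4\phi^2}{|S_i|T} . \tag{10}
$$
Put $z=\hat x_t-p(1)\hat x_t(1)\mathbf 1$ if a pair is selected, and $z=\hat x_t$ otherwise. The shift does not affect $\langle p_t-p_{t+1},\cdot\rangle$. The formulas for $m$ and (10) give $p(v)|z(v)|\le\lambda/2$ for all $v$.

Fix $v$ and consider the concave function $a\mapsto z(v)(p(v)-a)-D_\psi(a,p(v))$ for $a>0$. It is nonincreasing for $a\ge2p(v)$, because there
$$
\psi'(a)-\psi'(p(v))\ge\frac\lambda{2p(v)}\ge|z(v)| .
$$
On $(0,2p(v)]$ we have $\psi''\ge\frac\phi4p(v)^{-1-\tau}$. Maximizing the resulting quadratic and summing over $v$ gives
$$
\langle p_t-p_{t+1},\hat x_t\rangle-D_\Psi(p_{t+1},p_t)\le\frac{2Z}\phi,\qquad Z=\sum_vp(v)^{1+\tau}z(v)^2 .
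$$

For the slice $\{1,\dots,j\}$ we have $Z\le4p(j)^{\tau-1}\sum_vY(v)^2$. By (10), the slices contribute to $\mathbb E_tZ$ at most
$$
\frac{8\phi^2}T\sum_{j\ge2}\big(p(j)-p(j+1)\big)p(j)^{\tau-1}\le\frac{8\phi^2}T\int_0^1a^{\tau-1}\,da=\frac{8\phi^2}{\tau T}.
$$
For a pair we have $Z\le p(1)(1-p(1))\hat x_t(1)^2=2Y(1)^2/m(1)$. Pairs have total probability $2m(1)$, so they contribute at most $8\phi^2/T$. Since $\tau<1/2$, we conclude that $\mathbb E_tZ\le12\phi^2/(\tau T)$. ∎

### 6.4 Proof of Lemma 11 and of (1)

The function $w_{uv}$ depends only on $N_G(u)$. It vanishes when $v\notin N_G(u)$, since the view then does not depend on $x$. Inequality (4) follows from $w_{uv}^2\le\mathbb E_xf_{uv}^2$ and
$$
\Big|1-\sum_uw_{uv}(G)\Big|=\tfrac12|g_v(G,1)-g_v(G,-1)|\le\mathbb E_xg_v(G,x).
$$
For the first part of (5), Cauchy–Schwarz gives
$$
\Big(\sum_{u\notin S}w_{uv}\Big)^2\le\|y\|_1\sum_u\frac{w_{uv}^2}{r(u)}\le\frac{K\phi^3}{T^2}.
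$$
For the second part, use $n\,r(u)\le1+K\phi/T$.

To prove (1), we may assume that $\phi\le T/2$. Then (4) and Cauchy–Schwarz give
$$
\frac12\le\frac1n\sum_{v\in S}\sum_{u\in V}w_{uv}\le\sqrt{\frac{\|r\|_1\phi^2}T}\le\sqrt{\frac{3\phi^2}{2T}},
$$
so $\phi\ge\sqrt{T/6}$. ∎

### 6.5 Proof of Lemma 12

(a) By Ramsey's theorem, every sufficiently large set contains a $k$-clique. Two disjoint large sets with no edge between them would induce $P(k,0,k)$.

(b) Let $v$ be intermediate. For large $M$, Ramsey's theorem and its bipartite version give cliques $A$ and $B$ of size $2k$ with either all or none of the edges between them. Here $A$ consists of neighbors of $v$ other than $v$, and $B$ of non-neighbors. Having all the edges would produce $P(1,k,k)$. So there are none, and $P(k,0,k)$ is induced.

Enlarge $A\cup\{v\}$ to a clique that is maximal subject to having no edge to $B$, and call it $A$ again. Suppose that some $z\notin A$ has a neighbor in $A$. Then $z\notin B$.

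Assume first that $z$ has at least $k$ neighbors in $B$. If it also has $k$ neighbors in $A$, we find $P(k,1,k)$. Otherwise it has $k$ non-neighbors in $A$, and we find $P(k,1,1,k)$.

Thus $z$ has at least $k$ non-neighbors in $B$. There are three possibilities.

- If $z$ has at least $k$ non-neighbors in $A$, we find $P(k,1,1,0,k)$.
- If it has between $1$ and $k-1$ of them, we find $P(1,k,1,0,k)$.
- If it has none, then by maximality it has a neighbor in $B$, and we find $P(k,1,1,k)$.

All of these are excluded, so $A$ is the component of $v$.

(c) A greedy choice of an independent set shows that at most $Mk$ vertices have $d_v\le M$. Each contributes at most $1$. The vertices with $\bar d_v\le M$ contribute at most $M^2/n$ in total. ∎

### 6.6 Proof of Corollary 5

The class defined by triples falls in case 3 of Theorem 4. The proof of (6) applies with $M=3$ and gives $\beta_K=O(K^{1/3})$. Brown (1966) constructed $K$-vertex graphs with $\Omega(K^{5/3})$ edges and no $K_{3,3}$ subgraph. Their complements lie in the class, and Cauchy–Schwarz with $S=V$ gives $\beta_K=\Omega(K^{1/3})$.

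For general $\theta$, the complete graphs give $\theta=0$ and the class of all graphs gives $\theta=1/2$. Let $\gamma=2\theta\in(0,1)$. For a constant $M_\gamma$, let $\mathcal H$ consist of the graphs in which
$$
\sum_{v\in S}\Big(\frac{\bar d_v}{|S|}\Big)^2\le M_\gamma|S|^\gamma\qquad\text{for every nonempty }S. \tag{11}
$$
This class is hereditary. It omits large members of $\mathcal B_1$ and large graphs $P(k,0,k)$, so it falls in case 3, with $\beta_K=O(K^\gamma)$. We show that this order is attained when $M_\gamma$ is large enough.

Let $b=(1-\gamma)/2$. Delete each non-loop edge of the complete graph independently with probability $\rho=K^{-b}$. A binomial variable with mean at most $m$ exceeds $z\ge m$ with probability at most $(em/z)^z$. With probability $1-o(1)$, the following therefore hold for all sets $S$, where $n=|S|$.

- If $n\le K^{b/2}$, then at most $6n/b$ edges are deleted inside $S$. Each such event fails with probability at most $K^{-3n}$, and there are at most $K^n$ sets of size $n$.
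- For every $X\subseteq S$, at most $6\rho|X|n+4n\log_2K$ deleted edges inside $S$ meet $X$. Each such event fails with probability at most $K^{-4n}$, and there are at most $K^{2n}$ pairs $(X,S)$.

For $n\le K^{b/2}$, the left side of (11) is at most $\sum_v\bar d_v/n\le12/b$. For larger $n$, the $j$-th largest $\bar d_v$ is at most $12\rho n+8n\log_2K/j$. The left side of (11) is then $O(\rho^2n+\log^2K)=O(n^\gamma)$, with a constant depending only on $\gamma$. So the graph belongs to $\mathcal H$ for a suitable $M_\gamma$.

With probability $1-o(1)$, the average of $\bar d_v$ for $S=V$ is also at least $\rho K/2$. Hence $\beta_K\ge\rho^2K/4=K^\gamma/4$. ∎
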